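# The Held-Karp TSP Bound for Several Metrics at Once: A Rounding Property with Application

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shmoys and Williamson proved that, for the symmetric Traveling Salesman Problem (TSP) with triangle inequality, the Held-Karp bound cannot increase when nodes are deleted. They deduced Wolsey's theorem that some tour costs at most 3/2 times the bound. We extend this guarantee from one metric to $k$ metrics on the same nodes. Given a feasible solution $x$ of the subtour relaxation and any subset of at least three nodes, there is a single tour of the subset whose cost in each metric is at most 3/2 times the cost of $x$, plus $5k\lceil\log_2 k\rceil$ times the diameter of the subset. The additive term vanishes for $k=1$ and cannot be dropped in general. If it is enlarged by a factor depending on $k\ge2$ and $\varepsilon$, then 3/2 can be replaced by $3/2-10^{-36}+\varepsilon$. As an application, for every fixed $k$, the $k$-criteria TSP with symmetric metric costs has a randomized polynomial-time approximation algorithm with ratio $3/2-10^{-37}$ in all criteria, and a deterministic one with ratio $3/2+\varepsilon$. The earlier algorithms known to us lose a factor of at least 2 in some criterion, already for $k=2$. We do not improve the constant for a single metric.

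---

A route is often judged by several measures at once, such as distance, time and tolls. A linear programming relaxation absorbs each new measure as one more constraint, but the known ways of rounding it to a tour are tailored to one cost function. We remove this restriction for the standard relaxation of the traveling salesman problem.

Let $V=\{1,\dots,n\}$, where $n\ge3$. A *metric* $c$ assigns nonnegative symmetric costs $c_{uv}$ that obey the triangle inequality. All data are rational. We write $c(x)=\sum_e c_ex_e$ for a vector $x$, and $c(F)$ for the cost of a multiset $F$ of edges. For $O\subseteq V$ with $|O|\ge2$, let $P(O)$ be the set of vectors on the edges within $O$ that satisfy

$$
\begin{aligned}
x(\delta(v))&=2, && v\in O,\\
x(\delta(S))&\ge2, && \emptyset\ne S\subsetneq O,\\
x&\ge0,
\end{aligned}\tag{1}
$$

where $\delta(S)$ is the set of edges with exactly one end in $S$. The minimum $\mathcal B_O(c)$ of $c(x)$ over $P(O)$ is the bound of Held and Karp [11].

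Shmoys and Williamson [17] proved that every metric satisfies

$$\mathcal B_O(c)\le\mathcal B_V(c).\tag{2}$$

(For $|O|=2$, this holds because every $x\in P(V)$ supports a flow of value 2 between the two nodes.) Combining (2) with the algorithm of Christofides [4], they recovered Wolsey's result [20] that some tour costs at most $\frac32\mathcal B_V(c)$. Goemans and Bertsimas [7] generalized (2) to other connectivity requirements. Karlin, Klein and Oveis Gharan [12] lowered the factor to $\frac32-10^{-36}$, and Gurvits, Klein and Leake [10] sharpened their analysis. More recently, the factor $\frac32$ has been extended to paths by Li [13] and to prize-collecting tours by Alimi [1].

Each of these guarantees concerns one metric. Given metrics $c^1,\dots,c^k$, one can apply it to a weighted sum, but the resulting tour may be poor in an individual metric. The main result of this note is that one tour can serve all of them. Let $D_i(O)=\max_{u,v\in O}c^i_{uv}$. Logarithms are to base 2.

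**Theorem 1** *Let $c^1,\dots,c^k$ be metrics on $V$, let $x\in P(V)$, and let $O\subseteq V$ with $|O|\ge3$. There is a tour $H$ of $O$ such that*

$$c^i(H)\le\tfrac32\,c^i(x)+5k\lceil\log k\rceil\,D_i(O),\qquad i=1,\dots,k.$$

*For fixed $k$, it can be found in deterministic polynomial time.*

For $k=1$, this is the guarantee of [17] and [20].

**Proof.** We use three standard facts throughout.

- A connected multigraph with even degrees can be shortcut to a tour.
- A multigraph whose set of odd-degree nodes is $Q$ can be shortcut to a perfect matching on $Q$.
- A tree contains, for every even set $Q$ of its nodes, a subgraph whose set of odd-degree nodes is $Q$.

Shortcuts are chosen without regard to cost, so they increase no metric. The polyhedra below admit polynomial-time optimization, and their points can be written as convex combinations of vertices in polynomial time [9].

We begin with a vector form of (2). It also follows from the splitting-off argument of [7].

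**Lemma 1** *For each $U\subseteq V$ with $|U|\ge2$, there is $x^U\in P(U)$ with $c^i(x^U)\le c^i(x)$ for all $i$.*

**Proof.** Every convex combination $c$ of $c^1,\dots,c^k$ is a metric, so (2) gives $\min_{z\in P(U)}c(z)\le c(x)$. By the minimax theorem, $\min_{z\in P(U)}\max_i\,(c^i(z)-c^i(x))\le0$. A minimizer is found by linear programming. $\square$

Next we round the tree. This step is known; see Grandoni, Ravi, Singh and Zenklusen [8].

**Lemma 2** *If $z$ lies in the spanning tree polytope on $O$, there is a spanning tree $T$ with $c^i(T)\le c^i(z)+(k-1)D_i(O)$ for all $i$.*

**Proof.** Intersect the polytope with the $k-1$ constraints $c^i(u)\le c^i(z)$ for $i<k$, and let $z^*$ be a vertex of the intersection that minimizes $c^k$. The smallest face of the spanning tree polytope containing $z^*$ has dimension at most $k-1$.

This face is the base polytope of a matroid. Its dimension is $\sum_C(|C|-1)$, summed over the connected components $C$ of that matroid (see [16] for background). Let $T$ be any tree in a convex decomposition of $z^*$. On a component with one element, $T$ agrees with $z^*$. In any other component $C$, it has at most $|C|-1$ edges. Hence at most $k-1$ edges of $T$ have $z^*_e<1$. $\square$

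For the matching we use a theorem of Stromquist and Woodall [18]: given $r\ge2$ nonatomic probability measures on a circle and $\lambda\in[0,1]$, some union of at most $r-1$ arcs has measure $\lambda$ in each of them. The idea of patching two matchings along their alternating cycles comes from work on budgeted matchings [3], [8].

**Lemma 3** *Let $M$ and $N$ be perfect matchings on $Q\subseteq O$, and let $\lambda\in[0,1]$. There is a perfect matching $R$ on $Q$ with*

$$c^i(R)\le(1-\lambda)c^i(M)+\lambda c^i(N)+4kD_i(O)\quad\text{for all }i.$$

**Proof.** The multigraph $M+N$ consists of disjoint alternating cycles, where a common edge gives a cycle of length two. Traverse each cycle starting with an edge of $M$, and group its edges into consecutive pairs $(m_j,n_j)$ with $m_j\in M$ and $n_j\in N$. Number the pairs $1,\dots,h$, one cycle after another. The only edges of $M$ that meet $n_j$ are $m_j$ and $m_{j^+}$, where $j^+$ is the cyclic successor of $j$ on its own cycle.

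View $[0,h)$ as a circle, and call $[j-1,j)$ cell $j$. Consider Lebesgue measure and, for each $i$, the measure whose density on cell $j$ is $1+D_i(O)+c^i(n_j)-c^i(m_j)>0$. Some union of at most $k$ arcs contains a fraction $\lambda$ of each of these $k+1$ measures. If $s_j$ is the length of its intersection with cell $j$, then

$$\sum_j\big[(1-s_j)c^i(m_j)+s_jc^i(n_j)\big]=(1-\lambda)c^i(M)+\lambda c^i(N).\tag{3}$$

Mark every cell that contains an endpoint of an arc. Then mark the first cell of every cycle that has a marked cell. At most $4k$ cells are marked, and an unmarked cell has $s_j\in\{0,1\}$. For each unmarked cell, select $m_j$ if $s_j=0$ and $n_j$ if $s_j=1$.

If $j$ and $j^+$ are both unmarked, then $s_j=s_{j^+}$. Indeed, either the two cells are adjacent and contain no endpoint, or $j^+$ is the first cell of a cycle that has no marked cell. The selected edges therefore form a matching, whose cost is at most (3). Any completion to a perfect matching adds at most $4k$ edges.

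To find $R$, try all sets of at most $4k$ marked cells, and both choices on each run of unmarked cells. There are $n^{O(k)}$ possibilities. $\square$

**Corollary 1** *If $y$ is a convex combination of perfect matchings on $Q\subseteq O$, there is a perfect matching $R$ on $Q$ with $c^i(R)\le c^i(y)+4k\lceil\log k\rceil D_i(O)$ for all $i$.*

**Proof.** Reweight the matchings in the combination so as to minimize the average of $c^k$, without increasing the averages of $c^1,\dots,c^{k-1}$. A basic optimal solution of this linear program uses at most $k$ matchings.

Group them in pairs, leaving one over if necessary. Replace a pair with weights $a$ and $b$ by the matching of Lemma 3 for $\lambda=b/(a+b)$, and give it weight $a+b$. Such a round raises the average of $c^i$ by at most $4kD_i(O)$. After $\lceil\log k\rceil$ rounds, one matching remains. $\square$

The vector $(1-1/|O|)x^O$ lies in the spanning tree polytope on $O$. Let $T$ be the tree given by Lemma 2, and let $Q$ be its set of odd-degree nodes. The vector $\frac12x^Q$ has degree 1 at each node and value at least 1 on each cut. By Edmonds' theorem [5], it is a convex combination of perfect matchings on $Q$. Let $R$ be given by Corollary 1, and shortcut $T+R$ to a tour $H$. Then

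$$c^i(H)\le c^i(x)+\tfrac12c^i(x)+\big(k-1+4k\lceil\log k\rceil\big)D_i(O).$$

Since $k-1\le k\lceil\log k\rceil$, the theorem follows. $\square$

Some additive term is necessary. Let $n$ be even, and let $x_e=2/(n-1)$ for every edge. For each partition of $V$ into two equal halves, take the metric that is 1 across the partition and 0 elsewhere. These $k<2^n$ metrics have diameter 1, and $x$ costs $n^2/(2n-2)$ in each. Any tour costs $n$ in the metric that separates its alternate nodes. For $n=6$ the ratio is $5/3$.The factor $\frac32$, on the other hand, can be lowered. Let $\rho=\frac32-10^{-36}$.

**Theorem 2** *For each $k$ and each $\varepsilon\in(0,1]$, there is a constant $K$ such that, under the hypotheses of Theorem 1, some tour $H$ of $O$ satisfies*

$$c^i(H)\le(\rho+\varepsilon)\,c^i(x)+K\,D_i(O),\qquad i=1,\dots,k.$$

*For fixed $k$ and $\varepsilon$, a randomized polynomial-time algorithm finds such a tour with probability at least $\frac12$.*

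**Proof.** By Lemma 1, we may assume that $O=V$. Write $D_i=D_i(V)$, and discard any metric that is identically zero.

We use the maximum entropy algorithm analyzed in [12]. Replace node 1 by two copies, each receiving half the value of every edge at node 1. From $x$ alone, the algorithm computes positive weights on the edges of the resulting support graph. It then samples a spanning tree $T$ with probability proportional to the product of its weights. Both steps take polynomial time.

After identifying the two copies, we regard $T$ as a connected multigraph on $V$. Let $g_c(T)$ be $c(T)$ plus the least $c$-cost of a perfect matching on the odd-degree nodes of $T$. Theorem 1.1 of [12] gives

$$\mathbf E\,g_c(T)\le\rho\,c(x)\quad\text{for every metric }c.\tag{4}$$

Its proof bounds the matching by a fractional parity correction built from $x$ and $T$, so $x$ need only be feasible.

We need one sample that is good for all metrics in a finite family. Concentration of Lipschitz functions of such trees was studied by Pemantle and Peres [15]. We need a bound that is independent of the number of edges.

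**Lemma 4** *If $c$ is a metric of diameter $D$, then $\operatorname{Var}g_c(T)\le12\,D\,c(x)$.*

**Proof.** Let $r$ be the number of edges in a spanning tree. Delete a uniformly random edge $e$ from $T$, and add an edge $e'$ that reconnects it, chosen with probability proportional to its weight. Call the result $T'$. Anari, Liu, Oveis Gharan and Vinzant [2, Theorem 1.1] showed that this reversible Markov chain has spectral gap at least $1/r$. Hence

$$\operatorname{Var}g_c(T)\le\frac r2\,\mathbf E\big(g_c(T)-g_c(T')\big)^2.$$

Changing the parities of the two ends of an edge changes the least cost of a matching by at most the cost of that edge. Thus $|g_c(T)-g_c(T')|\le2(c_e+c_{e'})$, and the square of this difference is at most $8(c_e^2+c_{e'}^2)$.

By reversibility, $e$ and $e'$ have the same distribution. Moreover, (4) gives

$$\mathbf E\,c_e^2\le\frac Dr\,\mathbf E\,c(T)\le\frac{3D}{2r}\,c(x).$$

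The lemma follows. $\square$

Let $\gamma=\varepsilon/3$, $N=\lceil k/\gamma\rceil$ and $K_0=24(N+1)^k/\gamma^2$. Normalize the metrics by setting

$$\hat c^i=\frac{c^i}{c^i(x)+K_0D_i}.$$

For a nonzero vector $w\ge0$, let $c_w=\sum_iw_i\hat c^i$ and $|w|=\sum_iw_i$. The metric $c_w$ has $c_w(x)\le|w|$ and diameter at most $|w|/K_0$. By (4), Lemma 4 and Chebyshev's inequality,

$$\Pr\big[g_{c_w}(T)>(\rho+\gamma)|w|\big]\le\frac{12}{\gamma^2K_0}=\frac1{2(N+1)^k}.$$

With probability at least $\frac12$, this event fails for every nonzero $w\in\{0,1/N,\dots,1\}^k$. Fix such a $T$.

Any $w\ge0$ with $|w|=1$ can be rounded up to a grid point $w'$ with $|w'|\le1+\gamma$. Therefore

$$g_{c_w}(T)\le g_{c_{w'}}(T)\le(\rho+\gamma)(1+\gamma)\le\rho+\varepsilon.$$

By the minimax theorem, some convex combination $y$ of perfect matchings on the odd-degree nodes of $T$ satisfies $\hat c^i(T)+\hat c^i(y)\le\rho+\varepsilon$ for all $i$. It can be found by linear programming. Round $y$ by Corollary 1, add $T$, and shortcut. This proves the theorem with $K=3K_0+4k\lceil\log k\rceil$. $\square$

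We now apply these theorems to the $k$-criteria TSP. Manthey and Ram [14] gave a $(2+\varepsilon)$-approximation for symmetric metric costs. For $k=2$, Glaßer, Reitwießner and Witek [6] obtained the ratio 2, and randomized algorithms with the ratios $(\frac32+\varepsilon,2)$ and $(\frac32,2+\varepsilon)$. They asked whether both ratios can be below 2. Their model also permits arbitrary cost vectors on a multigraph, which we do not treat. For metrics, the answer is yes, for any fixed number of criteria.

**Theorem 3** *Fix $k$ and $\varepsilon\in(0,1]$. Suppose that we are given metrics $c^1,\dots,c^k$ on $V$ and budgets $L_1,\dots,L_k$, and that some tour has cost at most $L_i$ in $c^i$ for all $i$.*

*(a) A deterministic polynomial-time algorithm finds a tour $H$ with $c^i(H)\le(\frac32+\varepsilon)L_i$ for all $i$.*

*(b) A randomized polynomial-time algorithm finds, with probability at least $\frac12$, a tour $H$ with $c^i(H)\le(\rho+\varepsilon)L_i$ for all $i$.*

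Every tour costs between $2D_i(V)$ and $nD_i(V)$ in $c^i$. Trying a geometric grid of budgets, with repetition in case (b), thus approximates the entire Pareto set. A sufficiently small $\varepsilon$ gives the ratio $\frac32-10^{-37}$.

**Proof.** Suppose that we have a rounding algorithm with the guarantee

$$c^i(H)\le\alpha\,c^i(x)+K\,D_i(O),\tag{5}$$

where $1\le\alpha\le2$ and $K\ge0$ are constants. We will obtain the ratio $\alpha+\varepsilon$. Part (a) then follows from Theorem 1. Part (b) follows from Theorem 2, using $\varepsilon/2$ in both places.

We cut the instance into pieces on which the additive term of (5) is negligible. Guessing, by dynamic programming, the edges of an optimal tour in a laminar family of cuts is a technique of Traub, Vygen and Zenklusen [19]. They used it to reduce the path TSP to the TSP, and we adapt it here.

A metric with $L_i=0$ is identically zero and can be discarded. Scale the others so that $L_i=1$, and fix a tour $H^*$ that meets the budgets. Let $d=\sum_ic^i$, so that $d(H^*)\le k$. Set

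$$\theta=\frac{\varepsilon}{3k(K+5)},\qquad q=\lceil4/\theta\rceil,\qquad\eta=\frac{\varepsilon}{18n}.$$

For nonempty $W\subseteq V$, we use the following notation.

- $H^*[W]$ is the subgraph of $H^*$ induced by $W$, and $\ell(W)=d(H^*[W])$.
- $\partial W$ is the set of edges of $H^*$ with exactly one end in $W$.
- The *anchors* of $W$ are the ends in $W$ of the edges of $\partial W$, together with a pair of nodes of $W$ at maximum $d$-distance.
- $\sigma(W)$ is the least $d$-cost of a spanning tree on the anchors. Note that $D_i(W)\le\sigma(W)$.

Call $W$ *compact* if $\sigma(W)\le\theta\ell(W)$. Singletons are compact.

A *ball* is a set $\{v:d_{av}\le t\}$, where $a\in V$. There are at most $n^2$ balls. We say that $W$ has *order at most $m$* if it is a Boolean combination of at most $m$ balls and $|\partial W|\le m$. A *decomposition* of $W$ is a binary tree of nonempty sets with root $W$, in which each internal set is the disjoint union of its two children.

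**Lemma 5** *If $W$ has order at most $m$ and is not compact, then it has a decomposition into sets of order at most $m+(m+3)(m+2+q)$ with one of the following properties.*

*(i) It has two leaves, and each leaf $U$ satisfies $|\partial U|<|\partial W|$.*

*(ii) The sum of $\ell(U)$ over its leaves $U$ is at most $(1-\theta/4)\ell(W)$.*

**Proof.** There are at most $m+2$ anchors. For $t\ge0$, join two anchors if their $d$-distance is at most $2t$, and call the resulting components *clusters*. Let $t_0$ be the least $t$ for which there is only one cluster. For $t<t_0$, let $\mathcal M_t$ contain, for each cluster, the set of nodes of $W$ within distance $t$ of that cluster.

The members of $\mathcal M_t$ are disjoint, nonempty, proper subsets of $W$. As $t$ varies, they form a laminar family. By Kruskal's algorithm, $\sigma(W)=2\int_0^{t_0}(|\mathcal M_t|-1)\,dt$. Since $W$ is not compact,

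$$\int_0^{t_0}|\mathcal M_t|\,dt\ge\tfrac12\theta\ell(W).\tag{6}$$

For an edge $e=uv$ within $W$, let $n_e(t)$ be the number of members of $\mathcal M_t$ that contain exactly one of its ends. Let $p_u$ and $p_v$ be the distances from $u$ and $v$ to their nearest anchors, and let $t^*=(p_u+p_v+d_e)/2$. Then $t^*\ge\max(p_u,p_v)$.

For $t\ge t^*$, these two anchors lie in one cluster, and $n_e(t)=0$. For smaller $t$, the end $u$ belongs to a member of $\mathcal M_t$ only if $t\ge p_u$, and likewise for $v$. Hence

$$\int_0^{t_0}n_e(t)\,dt\le(t^*-p_u)+(t^*-p_v)=d_e.\tag{7}$$

The *degree* of a member $S$ is the number of edges of $H^*[W]$ with exactly one end in $S$. If some $S$ has degree zero, split $W$ into $S$ and $W\setminus S$. The sets $\partial S$ and $\partial(W\setminus S)$ are nonempty and partition $\partial W$, so (i) holds. The bound on the order holds because $S$ is the intersection of $W$ with a union of at most $m+2$ balls.

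Now suppose that all degrees are positive, and call a member *thin* if its degree is at most $q$. Summing (7) over $H^*[W]$ shows that the members that are not thin contribute at most $\ell(W)/q\le\theta\ell(W)/4$ to the integral in (6). The thin members thus contribute at least $\theta\ell(W)/4$.

Let $X$ be the set of edges of $H^*[W]$ that leave some thin member. Every thin member is left by an edge of $X$, so summing (7) over $X$ gives $d(X)\ge\theta\ell(W)/4$.

Decompose $W$ by splitting off its maximal thin proper subsets one at a time. Treat each of these subsets in the same way, and make any nonempty remainder a leaf. No edge of $X$ lies inside a leaf, so (ii) holds.

Disjoint thin members contain distinct anchors. Thus every set in this decomposition is a Boolean combination of $W$ and at most $m+3$ thin members. Each such member adds at most $m+2$ balls and at most $q$ boundary edges, which gives the bound on the order. $\square$

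**Corollary 2** *There is a constant $M$, computable from $k$, $\varepsilon$ and $K$, such that $V$ has a decomposition into sets of order at most $M$ in which the noncompact leaves $U$ satisfy $\sum_U\ell(U)\le\varepsilon/9$.*

**Proof.** Start with the single leaf $V$, and proceed in rounds. In each round, apply Lemma 5 to every noncompact leaf, and continue to apply it to the noncompact leaves produced by case (i). If the leaves have order at most $m$ when the round starts, these applications are nested at most $m+1$ deep. The new order is therefore bounded by a function of $m$ and $q$.

When the round ends, every noncompact leaf has come from case (ii). Thus the sum of $\ell$ over such leaves has been multiplied by at most $1-\theta/4$. Stop after $j$ rounds, where $j$ is the least integer with $k(1-\theta/4)^j\le\varepsilon/9$. $\square$

The algorithm does not know this decomposition, so it searches over all possibilities. A *frame* $(W,\pi)$ consists of a nonempty Boolean combination $W$ of at most $M$ balls and a nonempty list $\pi$ of at most $M$ pairs of nodes of $W$. The two nodes of a pair may coincide. There are polynomially many frames. A multigraph on $W$ is *valid* for $(W,\pi)$ if

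- its odd-degree nodes are those that occur an odd number of times in $\pi$;
- the two nodes of each pair lie in the same component; and
- every component contains a node of $\pi$.

We process the frames in order of increasing $|W|$, and form three kinds of candidates for each.

1. Take an edge between the nodes of each pair in $\pi$ whose nodes are distinct. Add two copies of a forest of least $d$-cost that connects every node of $W$ to some node of $\pi$.

2. For each $b\in\{0,\eta,2\eta,\dots\}^k$ with entries at most 3, look for $x\in P(W)$ with $c^i(x)\le b_i$ for all $i$. If there is one, round it by (5). Add a perfect matching of least $d$-cost on the nodes that occur an odd number of times in $\pi$. If $|W|\le2$, use the empty graph or a doubled edge in place of the rounded tour. If the rounding is randomized, make $n$ independent trials, each giving a candidate.

3. Take $F_1+F_2+X$, where $F_1$ and $F_2$ are stored for two frames whose sets partition $W$, and $X$ consists of at most $M$ edges between these sets.

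Discard every candidate $F$ that is not valid or that has $c^i(F)>3$ for some $i$. Among the rest, store one for each value of the vector $(\lfloor c^i(F)/\eta\rfloor)_{i=1}^k$. Each stored multigraph has $O(M|W|)$ edges, by induction, so the procedure takes polynomial time.

Finally, among the multigraphs stored for $(V,\{(1,1)\})$, choose one that minimizes $\max_ic^i(F)$. It is connected and has even degrees, and we shortcut it to a tour $H$.

For the analysis, fix the decomposition of Corollary 2. For a set $W\ne V$ in it, let $\pi_W$ list the pairs of ends of the paths of $H^*[W]$, including the paths with only one node. Let $\pi_V=\{(1,1)\}$. For a leaf $U$, let

$$a(U)=\begin{cases}(K+5)\theta\ell(U)&\text{if }U\text{ is compact},\\ 3\ell(U)&\text{otherwise}.\end{cases}$$

Let $\nu(W)$ be the number of sets in the subtree rooted at $W$. We claim that some $F$ stored for $(W,\pi_W)$ satisfies, for all $i$,

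$$c^i(F)\le\alpha\,c^i(H^*[W])+\sum_{\text{leaves }U\subseteq W}a(U)+3\eta\,\nu(W).\tag{8}$$

The right-hand side is largest at $W=V$, where it is at most

$$\alpha+(K+5)\theta k+\frac\varepsilon3+6n\eta=\alpha+\varepsilon\le3.\tag{9}$$

Hence none of the candidates used below is discarded for its cost. Passing from a candidate to its stored representative adds at most $\eta$ to each cost.

Suppose that $W$ is a noncompact leaf. The graph $H^*[W]$ connects the pairs in $\pi_W$ by disjoint paths, and it connects every node to a node of $\pi_W$. The first kind of candidate thus has $d$-cost at most $3\ell(W)$, and (8) holds.

Suppose that $W$ is a compact leaf, and let $Y$ be a tree on its anchors with $d(Y)=\sigma=\sigma(W)$. The multigraph $H^*[W]+Y$ is connected, and its odd-degree nodes are anchors, so a subset of $Y$ corrects its parities. Therefore some tour of $W$ costs at most $c^i(H^*[W])+2\sigma<2$ in each $c^i$.

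It follows that the second kind of candidate is formed for some $b$ with $b_i\le c^i(H^*[W])+2\sigma+\eta$. The added matching also costs at most $\sigma$, since a subset of $Y$ has the required parities. By (5), this valid candidate costs at most

$$\alpha\big(c^i(H^*[W])+2\sigma+\eta\big)+K\sigma+\sigma\le\alpha\,c^i(H^*[W])+(K+5)\sigma+2\eta.$$

The same bound is immediate if $|W|\le2$. Since $\sigma\le\theta\ell(W)$, we obtain (8). In the randomized case, the probability that all $n$ trials fail at some leaf is at most $n2^{-n}<\frac12$.

Finally, suppose that $W$ has children $W_1$ and $W_2$. Take $F_1$ and $F_2$ satisfying (8), and let $X$ be the set of edges of $H^*$ between $W_1$ and $W_2$. Then $|X|\le M$, and $F_1+F_2+X$ has the same degree parities as $H^*[W]$.

Each component of $H^*[W]$ is a concatenation of edges of $X$ and paths of $H^*[W_1]$ and $H^*[W_2]$. The ends of each such path are connected in $F_1$ or $F_2$, and every node is connected to one of these ends. Thus $F_1+F_2+X$ is valid for $(W,\pi_W)$. Adding the two bounds and using $\alpha\ge1$ proves (8).

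By (8) and (9), the output satisfies $c^i(H)\le\alpha+\varepsilon$ for all $i$. $\square$

The exponent in the running time of Theorem 3 grows very quickly with $k$ and $1/\varepsilon$, and we make no claim of practicality. The proof of Theorem 2 uses the value of $\rho$ only through (4), so a sharper analysis of the same tree distribution, such as that of [10], carries over to Theorems 2 and 3. We leave open the correct growth in $k$ of the additive term in Theorem 1.
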